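# The Complexity of Least Commitment: Maximising the Linearisations of a STRIPS Plan is NP^PP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Plans are deordered and reordered so that their executor has many action sequences to choose from. The direct measure of this freedom is the number of linearisations, but algorithms and complexity results have concerned substitutes, such as the number of ordering constraints. Here the direct problem is classified for propositional STRIPS. Deciding whether a plan has a deordering, or a reordering, with at least $k$ linearisations is $\mathrm{NP^{PP}}$-complete. This holds even without negative literals, with at most two producers per atom, and with all minimal deorderings of height two. For reordering it also holds when every action toggles a single atom. Unless the polynomial hierarchy collapses, no polynomial-time objective function and no polynomial-time translation to MaxSAT or integer programming always yields an optimal plan.

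Approximation is also analysed. For plans with $n$ actions the ratio $n!$ is trivial, while $(n!)^{1-\varepsilon}$ is NP-hard to achieve for every fixed $\varepsilon\in(0,1)$, again without negative literals. The ratio $1+1/\mathrm{poly}(n)$ is achievable in randomised polynomial time with an NP oracle, whereas $1+2^{-n^\varepsilon}$ is $\mathrm{NP^{PP}}$-hard.

## 1. Introduction

A plan for a factory, a vehicle fleet or a robot is usually made before all conditions of its execution are known. It should therefore fix as little as possible of the order of its actions. This is the principle of *least commitment*. A common way to follow it is to generate some valid plan first and then modify its order, either by only removing constraints (*deordering*) or by changing them freely (*reordering*).

Bäckström (1998) gave these operations their formal basis. He explained the purpose of a least constrained plan as leaving a scheduler the largest possible choice of execution sequences. The criteria he analysed, however, concern the ordering relation. A subset-minimal relation can be found in polynomial time, and minimising its size is NP-complete. Later work has evaluated plans by their number of execution sequences, or *linearisations*, while continuing to optimise substitutes that can be given to a MaxSAT or integer programming solver (Muise, Beck, & McIlraith, 2016; Say, Cire, & Beck, 2016). This leaves open whether a better substitute could be exact, and whether an efficient algorithm could come close to the true optimum.

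Counting linearisations is #P-complete (Brightwell & Winkler, 1991), but this answers neither question. An optimal plan may be easy to find although its value is hard to compute, as happens for a natural class of plans in Section 7. Moreover, the known reductions recover information from residues or by interpolation. They do not control which of exponentially many alternative orders has the largest count.

The main theorem of this article provides such control. From any Boolean circuit $C(x,z)$ it constructs a plan with one minimal deordering for each value of $x$. The number of linearisations of that deordering is an increasing affine function, the same for all $x$, of the number of $z$ satisfying $C(x,z)$. It follows that least commitment is $\mathrm{NP^{PP}}$-complete, like the search for small plans in probabilistic domains (Littman, Goldsmith, & Mundhenk, 1998), although the actions are deterministic and a valid plan is given. A second construction shows that, unless P = NP, no polynomial algorithm improves the exponent in the trivial approximation ratio $n!$.

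Section 2 gives an example and Section 3 the formalism. Section 4 defines the problems and classifies them, using the encoding theorem proved in Section 5. Section 6 treats approximation and Section 7 restricted actions. Related work, a discussion and conclusions occupy Sections 8 to 10. One calculation is deferred to Appendix A.

## 2. Example

Consider the four actions in Table 1, all of which must be executed when servicing a bicycle.

| Action | Description | Needs | Supplies |
|---|---|---|---|
| FK | Fetch wheel kit | | wheel, wrench |
| FB | Fetch toolbox | | wrench |
| MW | Mount wheel | wheel | |
| AS | Adjust saddle | wrench | |

Table 1: Actions of the service plan

The sequence ⟨FK, FB, MW, AS⟩ has two minimal deorderings. Both keep FK before MW. One takes the wrench from the kit and keeps FK before AS, and the other keeps FB before AS. Each has two ordering constraints and can be executed in two parallel steps. Yet the first has eight linearisations and the second only six. The action FK already tends to come early, so waiting for it costs less.

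Choosing a producer is one way in which alternative minimal orders arise. Another is choosing which of two jobs gets an exclusive resource first. Either kind of choice will be enough for the hardness results.

## 3. Planning Formalisms

### 3.1 Ground TWEAK Plans

The terminology follows Bäckström (1998). Ground TWEAK (GT) is a standard form of propositional STRIPS. A *planning problem instance* (PPI) $\Pi=\langle I,G\rangle$ consists of two consistent sets of literals. An action $a$ has consistent sets of literals $pre(a)$ and $post(a)$, and it *produces* the members of $post(a)$. It is applicable in a state containing $pre(a)$, where it adds $post(a)$ and removes the opposite literals. A sequence is *valid* if it is applicable from $I$ and ends in a state containing $G$.

**Definition 3.1** *A* p.o. plan *is a pair $P=\langle A,\prec\rangle$, where $\prec$ is a strict partial order on the action set $A$. It is a* t.o. plan *if $\prec$ is total. A* linearisation *is a total order containing $\prec$, and $e(P)$ is the number of linearisations. The plan is* valid *if all of them are valid. A* reordering *of a valid plan $P$ is a valid plan $\langle A,\prec'\rangle$. It is a* deordering *if ${\prec'}\subseteq{\prec}$.*

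Throughout, $n=|A|$. The *height* of a plan is the number of actions in a longest chain. Validity of GT p.o. plans is decidable in polynomial time (Nebel & Bäckström, 1994).

**Definition 3.2** *A plan is* positive *if no negative literal occurs in its actions or its PPI. An action $a$ is* toggling *if $l\in post(a)$ implies $\neg l\in pre(a)$, and* unary *if $|post(a)|=1$.*

**Lemma 3.3** *In a valid plan, each action $a$ is preceded by a producer of each literal in $pre(a)-I$. For a positive plan in which every goal atom has a producer, this condition also implies validity.*

**Proof:** For necessity, take a linearisation that starts with the predecessors of $a$, followed by $a$. Sufficiency holds because a positive plan never removes an atom. □

### 3.2 Counting

Three elementary facts will be used. An order is the intersection of its linearisations. Two unordered actions are adjacent in some linearisation. Any two linearisations are connected by swaps of adjacent unordered actions.

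Give each action $a$ an independent time $t_a$, uniform in $[0,1]$. All $n!$ sequences are then equally likely, so

$$e(P)=n!\cdot\Pr[\,t_a<t_b\text{ whenever }a\prec b\,]. \tag{1}$$

This is the volume formula for the order polytope (Stanley, 1986). Ties have probability zero and are ignored.

The class PP contains NP, as well as the problem of comparing a #P function with a number or with another #P function. The class $\mathrm{NP^{PP}}$ is NP with a PP oracle. It contains the polynomial hierarchy (Toda, 1991). For a Boolean circuit $C$ with inputs $x\in\{0,1\}^d$ and $z\in\{0,1\}^h$, put

$$gap_C(x)=\sum_z\,(2C(x,z)-1).$$

The problem E-MAJSAT asks whether $gap_C(x)>0$ for some $x$. It is $\mathrm{NP^{PP}}$-complete (Littman et al., 1998). Completeness always refers to polynomial-time many-one reductions.

## 4. Maximally Flexible Plans

### 4.1 The Flexibility Criterion

**Definition 4.1** *A* maximum-flexibility deordering *of $P$ is a deordering $Q$ with $e(Q)$ as large as possible. A* maximum-flexibility reordering *is defined analogously.*

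Bäckström's *minimum-constrained* de- and reorderings minimise $|{\prec}|$ instead. The two criteria are known to differ (Say et al., 2016). The difference can in fact span almost the whole range from $1$ to $n!$.

**Theorem 4.2** *There are arbitrarily large positive t.o. plans whose unique minimum-constrained deordering and reordering has $2^{O(n\log\log n)}$ linearisations, while another deordering has $n!/2^{O(n)}$.*

**Proof:** Let $r=\lceil\log_2 s\rceil$. The plan starts with $s$ actions without preconditions, followed by a hub that needs a private atom from each of them. Then come $r$ sequences $c_{i,1},\dots,c_{i,s}$. The action $c_{i,1}$ needs nothing. For $j>1$, the action $c_{i,j}$ needs one atom, produced by $c_{i,j-1}$ and by the hub. Both $I$ and $G$ are empty, and $n=(r+1)s+1$.

In a valid plan the hub has at least $s$ predecessors. By induction, $c_{i,j}$ has at least $j-1$, and it has more if it follows the hub. The only order attaining all these bounds consists of the $r$ chains and the $s$ constraints into the hub. It has at most $n!/(s!)^r=2^{O(s\log s+n\log r)}=2^{O(n\log\log n)}$ linearisations. Replacing the chains by constraints from the hub to every $c_{i,j}$ gives $s!\,(rs)!\ge n!/(n2^n)$ linearisations. □

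### 4.2 Computing Maximally Flexible Plans

**Definition 4.3** *The decision problem* MAXIMUM-FLEXIBILITY DEORDERING (MxFD) *is the following.*
*Given: A PPI, a valid plan $P$ and an integer $k$ in binary.*
*Question: Does $P$ have a deordering $Q$ with $e(Q)\ge k$?*
MAXIMUM-FLEXIBILITY REORDERING (MxFR) *asks the same about reorderings.*

The classification rests on the following theorem, which is proved in Section 5.

**Theorem 4.4 (Encoding theorem)** *Given a circuit $C(x,z)$, one can compute in polynomial time a GT PPI, a valid t.o. plan $P$ and an integer $\lambda$ such that $P$ has reorderings $Q_x$, $x\in\{0,1\}^d$, with these properties.*

1. *A plan on the actions of $P$ is valid iff its order contains that of some $Q_x$. Such an $x$ can be found from the plan, and $Q_x$ from $x$, in polynomial time.*
2. *There is a number $\mu>0$, independent of $x$, such that*
$$e(Q_x)=\lambda+\mu\cdot gap_C(x)\qquad\text{for all }x.$$

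*The construction has two versions.*

*(a) $P$ is positive and each atom has at most two producers. All $Q_x$ are deorderings of $P$ of height two, with the same number of ordering constraints.*

*(b) All actions are toggling and unary.*

**Theorem 4.5** MxFD *and* MxFR *are $\mathrm{NP^{PP}}$-hard, even for positive t.o. GT plans with at most two producers per atom whose subset-minimal reorderings all have height two.*

**Proof:** Reduce from E-MAJSAT, using version (a) and $k=\lambda+1$. If $gap_C(x)>0$, then the integer $e(Q_x)$ exceeds $\lambda$. Conversely, a reordering $Q$ with $e(Q)>\lambda$ contains some $Q_x$. Then $e(Q_x)\ge e(Q)>\lambda$, so $gap_C(x)>0$. □

**Theorem 4.6** MxFD *and* MxFR *are in $\mathrm{NP^{PP}}$ for every planning formalism in which action sequences can be validated in polynomial time.*

**Proof:** Guess an order, contained in the given one in the case of MxFD. One oracle query tells whether it has an invalid linearisation, and another whether it has at least $k$ linearisations. □

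**Corollary 4.7** MxFD *and* MxFR *are $\mathrm{NP^{PP}}$-complete for GT plans.*

The hardness remains if the algorithm only has to produce a plan and need not evaluate it. An algorithm has *ratio* $\rho(n)$ if its output always has at least $1/\rho(n)$ times the optimal number of linearisations.

**Theorem 4.8** *The following hold for both deordering and reordering of the plans in Theorem 4.5.*

1. *Deciding whether a given solution has maximum flexibility is $\mathrm{coNP^{PP}}$-complete.*
2. *For every fixed $\varepsilon>0$,* E-MAJSAT *can be decided in polynomial time with one call to any algorithm of ratio $1+2^{-n^\varepsilon}$. This includes any exact algorithm.*

**Proof:** Assume $h\ge1$, so that $gap_C$ is even. Define $C'$ with new inputs $x_0$ and $z_0$. It outputs $C(x,z)$ if $x_0=1$, and $z_0\vee[z=0\cdots0]$ otherwise. Then

$$gap_{C'}(0,x)=2,\qquad gap_{C'}(1,x)=2\,gap_C(x).$$

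The second value is at least $4$ or at most $0$. Thus every maximiser has $x_0=1$ if $C$ is a yes-instance, and otherwise the maximisers are exactly the points with $x_0=0$. Apply Theorem 4.4(a) to $C'$.

The plan $Q_{0\cdots0}$ is optimal iff $C$ is a no-instance, which gives hardness in part 1. For membership, non-optimality is shown by guessing another valid solution and comparing the two counts with the oracle.

For part 2, let the plan have $n_0$ actions. Add actions without preconditions and with private effects until $n^\varepsilon\ge n_0^2$. Left unordered, these multiply every $e(Q_x)$ by $n!/n_0!$. Distinct values therefore differ by a factor of at least $1+1/n_0!$, which exceeds $1+2^{-n^\varepsilon}$. Any $Q_x$ contained in the algorithm's output is thus optimal, and its bit $x_0$ gives the answer. □

**Corollary 4.9** *Unless the polynomial hierarchy collapses to $\mathrm{P^{NP}}$, neither of the following exists for deordering or for reordering of positive GT plans:*

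1. *a polynomial-time computable objective function all of whose optima have maximum flexibility;*
2. *a polynomial-time translation to weighted MaxSAT or mixed-integer linear programming whose optimal solutions can be decoded in polynomial time into maximum-flexibility plans.*

**Proof:** In either case, binary search and prefix search with an NP oracle find an optimal plan in polynomial time. Theorem 4.8 then gives $\mathrm{NP^{PP}}\subseteq\mathrm{P^{NP}}$. □

## 5. Encoding Circuits in Plans

This section proves Theorem 4.4. Each gate of the circuit will contribute a factor to the probability (1). The factor is a sum of two terms, of which the first is the same for all gates and the second carries the truth table. When the product is expanded, every mixed term cancels by symmetry. The first terms alone give $\lambda$, and the second terms alone give $\mu\cdot gap_C(x)$.

### 5.1 Networks

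A *network* has a set $V$ of $m$ nodes and a set $E$ of wires. The wires $1,\dots,d$ are *open* and are attached to one node each. Every other wire joins two distinct nodes, and these wires make $V$ connected. A node $v$ meets a set $E(v)$ of one, two or three wires, and has a table $f_v:\{0,1\}^{E(v)}\to\{-1,0,1\}$. The value of the network is

$$F(x)=\sum_{\xi\in\{0,1\}^E}(-1)^{x_1\xi_1+\dots+x_d\xi_d}\prod_{v\in V}f_v(\xi|_{E(v)}).$$

**Lemma 5.1** *A network with $F(x)=2^d\,gap_C(x)$ can be constructed in polynomial time.*

**Proof:** Conjoin $C$ with $u\vee\neg u$ for each input $u$, rewrite it with binary NAND gates, and delete unused gates. Everything now has a path to the output. Implement fan-out by copy gates with one input and two outputs. Each gate becomes a node whose table is $1$ on correct behaviour and $0$ elsewhere.

The output wire ends in a node with table $b\mapsto2b-1$. Each $z$-input is a node with one wire and constant table $1$. The input $x_i$ is a node meeting the open wire $i$ and one circuit wire, with table $(a,b)\mapsto(-1)^{ab}$.

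Summing over the value $a$ of wire $i$ gives $\sum_a(-1)^{a(x_i+b)}=2[b=x_i]$. For every $z$, exactly one assignment to the circuit wires then satisfies all gates. It contributes $2^d(2C(x,z)-1)$. □

### 5.2 The Plans

For every wire $w$ and bit $b$, introduce two actions $y_{w,b}$ and $y'_{w,b}$, called the *pair* $(w,b)$. These $N=4|E|$ actions are the *terminals*, and they form the set $Y$. Put $J=Y^3\times\{1,2\}$ and $K=|J|=2N^3$. For $j=(\tau,i)\in J$, let $T_j$ be the set of terminals occurring in the triple $\tau$.

Associate with each node $v$ the following polynomial in variables $X_y$, $y\in Y$:

$$p_v=\sum_{\xi\in\{0,1\}^{E(v)}}f_v(\xi)\prod_{w\in E(v)}\bigl(X_{y_{w,\xi_w}}-X_{y'_{w,\xi_w}}\bigr).$$

Each monomial has one to three distinct variables. It arises at most once in the expansion, so its coefficient is in $\{-1,0,1\}$. For each monomial, choose one triple $\tau$ whose entries are exactly its terminals, with repetitions if needed, and let $c_v(\tau)$ be the coefficient. For all other triples let $c_v(\tau)=0$. Define

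$$O_v=\{(\tau,i)\in J: i\le 1+c_v(\tau)\}.$$

The node $v$ is represented by actions $\alpha_{v,j}$ and $\beta_{v,j}$, $j\in J$, with the constraints

$$y\prec\beta_{v,j}\ \ (y\in T_j),\qquad \alpha_{v,j}\prec\beta_{v,j'}\ \ (j\ne j'),\qquad \alpha_{v,j}\prec\beta_{v,j}\ \ (j\notin O_v). \tag{2}$$

A *switch* on a pair $y,y'$ consists of new actions with two possible orders, shown in Table 2.

| Version | Actions | Straight | Crossed |
|---|---|---|---|
| (a) | $\gamma$ | $y\prec\gamma$ | $y'\prec\gamma$ |
| (b) | $\gamma_1,\dots,\gamma_4$, with $y\prec\gamma_1$ and $y'\prec\gamma_3$ | $\gamma_1\prec\gamma_2\prec\gamma_3\prec\gamma_4$ | $\gamma_3\prec\gamma_4\prec\gamma_1\prec\gamma_2$ |

Table 2: The two kinds of switch

For each open wire $i$, put a *fixed* switch on the pair $(i,0)$ and a *free* switch on the pair $(i,1)$. The order of $Q_x$ is the transitive closure of (2) and the switch constraints. In it, all fixed switches are straight, and the $i$th free switch is crossed iff $x_i=1$.

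**Lemma 5.2** *The actions can be given pre- and postconditions such that property 1 of Theorem 4.4 and the restrictions of the chosen version hold.*

**Proof:** Each action $a$ outside the free switches produces a private goal atom $g_a$. For each constraint $b\prec a$ in (2) or in a fixed switch, put $g_b$ in $pre(a)$. None of these atoms is initially true, so Lemma 3.3 forces all these constraints.

*Version (a).* Let $I=\emptyset$. The action of a free switch on $y,y'$ produces a private goal atom, and it needs a new atom produced by both $y$ and $y'$. Property 1 follows from Lemma 3.3. All constraints lead from terminals and $\alpha$-actions to the remaining actions, and their number does not depend on $x$. Let $P$ list the terminals and $\alpha$-actions first. It then contains every $Q_x$.

*Version (b).* Let $I$ contain the negations of all atoms, and add $\neg g_a$ to $pre(a)$ for each action outside the free switches. A free switch on $y,y'$ gets new atoms $r,r'$ and the following conditions.

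| Action | Precondition | Postcondition |
|---|---|---|
| $\gamma_1$ | $g_y,\neg r,\neg r'$ | $r$ |
| $\gamma_2$ | $r$ | $\neg r$ |
| $\gamma_3$ | $g_{y'},\neg r,\neg r'$ | $r'$ |
| $\gamma_4$ | $r'$ | $\neg r'$ |

Table 3: A free switch in version (b)

Every $Q_x$ is valid. In any valid sequence these four actions occur as $\gamma_1\gamma_2\gamma_3\gamma_4$ or as $\gamma_3\gamma_4\gamma_1\gamma_2$. One adjacent swap cannot turn one pattern into the other. Hence all linearisations of a valid plan show the same pattern, and the plan contains that chain. Lemma 3.3 supplies $y\prec\gamma_1$ and $y'\prec\gamma_3$. Let $P$ be any linearisation of $Q_{0\cdots0}$. □

### 5.3 Counting the Linearisations

Fix the times of the terminals. Write $X_y(s)=[t_y<s]$, $\nu(s)=\sum_yX_y(s)$ and $L_j=\max_{y\in T_j}t_y$. Define

$$\Psi(u)=\prod_{j\in J}\bigl(1-\max(u,L_j)\bigr),\qquad \kappa(s)=s^{K-1}\int_s^1\frac{\Psi(u)}{1-u}\,du,$$

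$$W=\int_0^1Ku^{K-1}\Psi(u)\,du+\int_0^1\kappa(s)\,\nu(s)^3\,ds. \tag{3}$$

Since $J$ contains all triples, $\Psi$, $\kappa$ and $W$ are unchanged by any permutation of the terminal times. Almost surely $\kappa(s)>0$ for all $0<s<1$. For $\xi\in\{0,1\}^{E(v)}$, put

$$D_{v,\xi}=\int_0^1\kappa(s)\prod_{w\in E(v)}\bigl(X_{y_{w,\xi_w}}(s)-X_{y'_{w,\xi_w}}(s)\bigr)\,ds.$$

**Lemma 5.3** *Given the terminal times, the constraints (2) of node $v$ hold with probability $W+\sum_\xi f_v(\xi)D_{v,\xi}$.*

**Proof:** Drop the index $v$ from the actions. If (2) holds, then either all $\alpha$-actions come before all $\beta$-actions, or $\beta_j$ comes before $\alpha_j$ for some $j\in O_v$. There is at most one such $j$, since two of them would give the cycle

$$t_{\beta_j}<t_{\alpha_j}<t_{\beta_{j'}}<t_{\alpha_{j'}}<t_{\beta_j}.$$

In the first case, let $u$ be the latest $\alpha$-time, which has density $Ku^{K-1}$. Each $\beta_j$ must come after $\max(u,L_j)$. This case gives the first integral in (3).

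In the case of an index $j\in O_v$, let $s=t_{\beta_j}$ and $u=t_{\alpha_j}$, so that $s<u$. The constraints hold iff $L_j<s$, every other $\alpha$-action comes before $s$, and every other $\beta_{j'}$ comes after $\max(u,L_{j'})$. As $L_j<u$, the factor of $\Psi(u)$ belonging to $j$ is $1-u$. The probability of this case is therefore

$$\iint_{s<u}[L_j<s]\,s^{K-1}\frac{\Psi(u)}{1-u}\,du\,ds=\int_0^1\kappa(s)\prod_{y\in T_j}X_y(s)\,ds.$$

Each triple $\tau$ occurs $1+c_v(\tau)$ times in $O_v$, so

$$\sum_{j\in O_v}\prod_{y\in T_j}X_y(s)=\nu(s)^3+p_v(X(s)).$$

Adding the cases proves the lemma. □

Let $\omega(a,b)$ be the probability that the constraints of a straight switch hold, given $t_y=a$ and $t_{y'}=b$. For a crossed switch the probability is $\omega(b,a)$. In version (a), $\omega(a,b)=1-a$. In version (b),

$$\omega(a,b)=\Pr[\,a<t_1<t_2<t_3<t_4\text{ and }b<t_3\,].$$

In both versions, $\omega(a,b)>\omega(b,a)>0$ whenever $a<b<1$. Put $\omega^\pm(a,b)=\tfrac12(\omega(a,b)\pm\omega(b,a))$, and let $\omega^\pm_{i,b}$ denote these functions evaluated at the times of the pair $(i,b)$. Define

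$$\lambda=n!\;\mathbb E\Bigl[W^m\prod_{i=1}^d\omega^+_{i,0}\,\omega^+_{i,1}\Bigr]. \tag{4}$$

**Lemma 5.4** *There is a number $\mu'>0$ such that $e(Q_x)=\lambda+\mu'F(x)$ for all $x$. Moreover, $\lambda$ is an integer.*

**Proof:** Given the terminal times, the nodes and switches are independent. By (1) and Lemma 5.3,

$$\frac{e(Q_x)}{n!}=\mathbb E\Bigl[\prod_{v\in V}\Bigl(W+\sum_\xi f_v(\xi)D_{v,\xi}\Bigr)\prod_{i=1}^d\bigl(\omega^+_{i,0}+\omega^-_{i,0}\bigr)\bigl(\omega^+_{i,1}+(-1)^{x_i}\omega^-_{i,1}\bigr)\Bigr].$$

Expand the products. In a given term, call a node *active* if it contributes some $D_{v,\xi}$.

Exchanging the two times of a pair $(w,b)$ preserves the distribution. It negates $D_{v,\xi}$ if $w\in E(v)$ and $\xi_w=b$, and it negates $\omega^-_{w,b}$ if $w$ is open. All other factors are unchanged. A term thus has expectation zero unless, for every pair, an even number of its factors are negated.

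In a surviving term, the two ends of a non-open wire are consequently both inactive, or both active with the same value on that wire. By connectivity, either no node is active or all are.

If no node is active, every switch must contribute $\omega^+$. This term has expectation $\lambda/n!$.

If all nodes are active, their local assignments combine into one $\xi\in\{0,1\}^E$. On an open wire $i$, the pair $(i,\xi_i)$ must contribute $\omega^-$ and the other pair $\omega^+$. The expectation of the term is

$$(-1)^{x_1\xi_1+\dots+x_d\xi_d}\prod_vf_v(\xi|_{E(v)})\cdot\mathbb E\Bigl[\prod_vD_{v,\xi|_{E(v)}}\prod_{i=1}^d\omega^-_{i,\xi_i}\,\omega^+_{i,1-\xi_i}\Bigr].$$

Call the last expectation $\Theta_\xi$. For every wire with $\xi_w=1$, exchange the times of $y_{w,0}$ and $y_{w,1}$, and those of $y'_{w,0}$ and $y'_{w,1}$. This preserves the distribution and $\kappa$, and it shows that $\Theta_\xi=\Theta_0$. These terms therefore sum to $\Theta_0F(x)$.

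To see that $\Theta_0>0$, let $\sigma_w$ be the sign of $t_{y'_{w,0}}-t_{y_{w,0}}$. The difference $X_{y_{w,0}}(s)-X_{y'_{w,0}}(s)$ is $\sigma_w$ between the two times and zero elsewhere. Hence $D_{v,0}$ is a non-negative multiple of $\prod_{w\in E(v)}\sigma_w$. Likewise, $\omega^-_{i,0}$ is a non-negative multiple of $\sigma_i$. Every sign occurs exactly twice, so the integrand of $\Theta_0$ is non-negative. It is positive when all unprimed terminals have times in $(0,\frac13)$ and all primed ones in $(\frac23,1)$. Take $\mu'=n!\,\Theta_0$.

Finally, (4) does not depend on the tables. With all tables zero it equals $e(Q_x)$, so $\lambda$ is an integer. □

**Lemma 5.5** *The integer $\lambda$ can be computed in polynomial time.*

The proof is in Appendix A. Lemmas 5.1, 5.2, 5.4 and 5.5 establish Theorem 4.4 with $\mu=2^d\mu'$. The value of $\mu$ is never needed.

## 6. Approximation

Returning the input plan achieves the ratio $n!$. The exponent in this bound cannot be improved efficiently.

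**Theorem 6.1** *Let $0<\varepsilon<1$ be fixed. Unless P = NP, no polynomial-time algorithm finds deorderings or reorderings with ratio $(n!)^{1-\varepsilon}$, even for positive t.o. GT plans.*

**Proof:** The following result is used (Bellare, Goldwasser, Lund, & Russell, 1993; Dinur & Steurer, 2014). For each constant $g>1$, given sets $C_1,\dots,C_M$ with union $S$ and an integer $1\le q\le M$, it is NP-hard to distinguish the case where $q$ sets cover $S$ from the case where every cover has at least $gq$ sets. Fix an integer $r>7/\varepsilon$, and put $\delta=1/r$ and $g=2r^2$. The number $M$ may be assumed to exceed any given constant.

*Helpers.* Choose a prime $p$ with $rM<p\le2rM$. Let $c=\lfloor\delta p/q\rfloor\ge1$ and $\rho=c/p$, so that $\delta/(2q)\le\rho\le\delta/q$. Call the elements $(a,b)\in\mathbb Z_p^2$ *helpers*, and say that $C_i$ *uses* $(a,b)$ if $(ai+b)\bmod p<c$. For a random helper, these $M$ events are pairwise independent and have probability $\rho$ (Carter & Wegman, 1979).

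By the union bound, $q$ sets use at most $\delta p^2$ helpers. By Chebyshev's inequality, $gq$ or more sets leave at most a fraction $1/(gq\rho)\le\delta$ of the helpers unused.

*The plan.* A *stage* consists of one action for each helper, then one for each set, and finally a hub. All atoms produced in a stage are new.

- A helper action produces a private atom. It needs the atom of the previous hub, if there is one.
- The action for $C_i$ needs the atoms of the helpers that $C_i$ uses. It produces the stage's copies of the elements of $C_i$.
- The hub needs the stage's copies of all elements of $S$, and it produces a private atom.

A stage has $w=p^2+M+1\le(1+\delta)p^2$ actions. Concatenate $R=w^{r-1}$ stages, with $I=G=\emptyset$. Then $n=w^r$ is polynomial in $M$, and

$$w=n^\delta,\qquad (1-\delta)p^2R\ge(1-2\delta)n.$$

*A small cover gives many linearisations.* Suppose $q$ sets cover $S$. Order each helper and set action after the producers of its preconditions, and each hub after its stage's actions for this cover. The transitive closure is a deordering by Lemma 3.3. One may first execute, stage by stage, the helpers used by the cover, the cover and the hub. The remaining helpers can follow in any order, and the remaining set actions come last. The number of linearisations is thus at least

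$$\lceil(1-2\delta)n\rceil!\ \ge\ (n!)^{1-3\delta}$$

for large $n$.

*Large covers give few linearisations.* In any reordering $Q$, the set actions of a stage that precede its hub form a cover. Suppose all these covers have at least $gq$ sets. Call a helper action *confined* if it precedes the hub of its stage. Each stage has at least $(1-\delta)p^2$ confined helpers. They also follow the previous hub, so confined helpers from different stages are ordered by stage.

A linearisation is determined by the positions of the at most $2\delta n$ other actions and by the order of the confined helpers within each stage. For large $n$,

$$e(Q)\le n^{2\delta n}(w!)^R\le n^{2\delta n}w^n=n^{3\delta n}\le(n!)^{4\delta}.$$

If $q$ sets cover $S$, an algorithm of ratio $(n!)^{1-\varepsilon}$ returns a plan with at least $(n!)^{\varepsilon-3\delta}>(n!)^{4\delta}$ linearisations. Some hub then exhibits a cover with fewer than $gq$ sets. This can be checked in polynomial time, and it cannot happen in the other case. □

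With an NP oracle the situation changes.

**Theorem 6.2** *For GT plans and $0<\eta\le1$, a randomised algorithm with an NP oracle finds a deordering, or a reordering, within a factor $1+\eta$ of the optimum with probability at least $3/4$. It runs in time polynomial in the input size and $1/\eta$.*

**Proof:** The number $e(Q)$ has a fully polynomial randomised approximation scheme (Karzanov & Khachiyan, 1991; Bubley & Dyer, 1999). It can therefore be estimated within a factor $1+\eta/3$, with failure probability at most $2^{-n^2-2}$, in time polynomial in $n$ and $1/\eta$. Draw the random bits once. There are at most $2^{n^2}$ orders on $A$, so with probability at least $3/4$ these bits give a good estimate for every order.

With the bits fixed, the estimate is a polynomial-time function of $Q$. Validity is also decidable in polynomial time. Binary search and prefix search with the oracle thus find a solution with the largest estimate. It is within $(1+\eta/3)^2\le1+\eta$ of the optimum. □

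## 7. Restricted Cases

The bound of two producers in Theorem 4.8 is tight. If every atom of a positive plan has at most one producer, then Lemma 3.3 determines a least valid order, and this order has maximum flexibility.

For toggling actions, deordering and reordering behave very differently. The easy case is solved by the PRF algorithm, with an argument close to that of Bäckström (1998, Theorem 7.7).

**Theorem 7.1** *A maximum-flexibility deordering of a valid GT plan with only toggling actions can be found in polynomial time.*

**Proof:** Say that two actions *interact* if one changes an atom occurring in the precondition of the other. Such actions are ordered in every valid plan. Otherwise they would be adjacent in two linearisations differing only in their order, and one precondition literal would hold both before and after its atom is toggled.

Let $\prec^*$ be the transitive closure of the interacting pairs, ordered as in the input. Every deordering contains $\prec^*$. Adjacent actions that do not interact change disjoint sets of atoms and leave each other's preconditions alone, so swapping them preserves validity. All linearisations of $\prec^*$ are reached by such swaps from a linearisation of the input. Hence $\prec^*$ is valid and is the least deordering. □

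Every partial order arises as such a $\prec^*$, by the atoms $g_a$ of Lemma 5.2. The value of this easily found optimum is thus still #P-hard to compute. Hardness of counting alone does not explain Theorem 4.8.

**Theorem 7.2** *For t.o. GT plans with only toggling unary actions,* MxFR *is $\mathrm{NP^{PP}}$-complete, and both parts of Theorem 4.8 hold for reordering.*

**Proof:** Use version (b) in the proofs of Theorems 4.5 and 4.8. Give each padding action a single effect, and the negation of that effect as its precondition. Membership is Theorem 4.6. □

## 8. Related Work

### 8.1 Optimising Plan Orders

Bäckström (1998) proved the minimum-constrained problems NP-complete by a reduction from set cover, and proved parallel reordering NP-hard for toggling unary actions. The hubs in Theorem 6.1 extend the first reduction, and the switch in Table 3 resembles the mutual exclusion in the second. Later complexity results concern parameterisation (Aghighi & Bäckström, 2017), makespan (Bercher & Olz, 2020) and reinstantiation of actions (Waters, Padgham, & Sardina, 2020). Bercher, Haslum and Muise (2024) survey the area.

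The closest work is that of Muise et al. (2016), who minimise ordering constraints by MaxSAT, and Say et al. (2016). The latter define flexibility as the number of linearisations, give integer programs for three substitutes, and show that none of these dominates the others. Corollary 4.9 shows that every polynomial-time substitute is inexact unless the polynomial hierarchy collapses. I know of no earlier completeness or inapproximability result for maximising linearisations.

### 8.2 Counting Linear Extensions

Brightwell and Winkler (1991) proved counting #P-complete, and Dittmer and Pak (2020) extended this to height two. Both proofs work modulo primes. Arenas, Schild and Subercaseaux (2026) give a proof by interpolation. Chan and Pak (2024) show that equality of two counts is outside the polynomial hierarchy unless the hierarchy collapses. These results concern given orders, whereas Theorem 4.4 prescribes the ranking of exponentially many.

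Several ingredients of Section 5 have precedents. The $\alpha$- and $\beta$-actions are built on the standard example of Dushnik and Miller (1941). The networks are Holant instances (Cai, Lu, & Xia, 2009). The cancellation over a connected graph is related to the construction of Cai, Fürer and Immerman (1992), which Curticapean (2024) has used to isolate hard terms in counting problems.

## 9. Discussion

There are two separate obstacles to least commitment. The first is combinatorial. It is NP-hard even to avoid losing almost all flexibility, and the example in Theorem 4.2 shows that solving the usual substitute problem exactly gives no protection.

The second is numerical. The plans $Q_x$ in version (a) have the same height and the same number of constraints, and all are minimum-constrained. Choosing the best of them is nevertheless $\mathrm{NP^{PP}}$-hard. This hardness concerns very small relative differences, and Theorem 6.2 shows that an NP oracle and random sampling suffice if these may be ignored. For practice, this suggests combining a SAT-based search with sampled estimates of the true count.

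The reductions produce large plans, and some of their actions have many preconditions. It remains open whether the completeness result holds with a bounded number of preconditions per action. The complexity of ratios between $1+2^{-n^\varepsilon}$ and $1+1/\mathrm{poly}(n)$ is also open.

## 10. Conclusions

Maximising the number of linearisations of a propositional STRIPS plan is $\mathrm{NP^{PP}}$-complete, for both deordering and reordering. Binary choices of producer in positive plans suffice for hardness. For reordering, binary choices of resource order among toggling unary actions also suffice. Both results come from an exact affine encoding of circuit counts in the alternative orders of a single plan. Unless P = NP, no polynomial algorithm achieves the ratio $(n!)^{1-\varepsilon}$, while randomisation and an NP oracle give any inverse-polynomial relative error.

## Appendix A

**Lemma 5.5** *The integer $\lambda$ can be computed in polynomial time.*

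**Proof:** Let $u_1<\dots<u_N$ be the sorted terminal times, and put $u_0=0$ and $u_{N+1}=1$. The function $W$ depends only on these. Given them, the $2d$ pairs carrying switches occupy a uniformly random set of $2d$ disjoint pairs of ranks. Let $Z$ be the sum, over all such sets, of the product of $\omega^+(u_l,u_{l'})$ over their pairs $l<l'$. By (4),

$$\lambda=n!\,N!\cdot\frac{(N-4d)!\,(2d)!\,2^{2d}}{N!}\int_{0<u_1<\dots<u_N<1}W^mZ\;du. \tag{5}$$

Here $N!$ is the density of the sorted times, and the fraction is the reciprocal of the number of sets of pairs.

Call a function *sequential* if it has the form $\mathbf c^{\mathsf T}M_N(u_N)\cdots M_1(u_1)\mathbf v$, where $\mathbf c$ and $\mathbf v$ are rational vectors, the matrix entries are rational polynomials, and all coefficients can be listed in polynomial time. The product of two sequential functions is sequential, by taking tensor products.

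A sequential function can be integrated over the region in (5) in polynomial time. Put $\mathbf v_0(\theta)=\mathbf v$ and

$$\mathbf v_l(\theta)=\int_0^\theta M_l(u)\,\mathbf v_{l-1}(u)\,du.$$

The integral is $\mathbf c^{\mathsf T}\mathbf v_N(1)$. Each step adds a polynomial amount to the degrees and, over a common denominator, to the bit lengths. It remains to show that $W^m$ and $Z$ are sequential.

*The function $W^m$.* Exchanging the order of integration in (3) gives

$$W=\int_0^1\Psi(u)\Bigl(Ku^{K-1}+\frac1{1-u}\int_0^us^{K-1}\nu(s)^3\,ds\Bigr)du.$$

Put $\delta_l=l^3-(l-1)^3$ and $a_l=\sum_{i=1}^l\delta_iu_i^K$. For $u_l<u<u_{l+1}$,

$$\Psi(u)=(1-u)^{2l^3}\prod_{i=l+1}^N(1-u_i)^{2\delta_i},\qquad \int_0^us^{K-1}\nu(s)^3\,ds=\frac{l^3u^K-a_l}{K}.$$

On this interval the integrand of $W$ is therefore $(\varphi_l(u)-a_l\rho_l(u))\prod_{i=l+1}^N(1-u_i)^{2\delta_i}$, where

$$\rho_0=0,\qquad \rho_l(u)=\frac{(1-u)^{2l^3-1}}{K}\ \ (l\ge1),\qquad \varphi_l(u)=Ku^{K-1}(1-u)^{2l^3}+l^3u^K\rho_l(u).$$

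Let $\Phi_l$ and $R_l$ be the antiderivatives of $\varphi_l$ and $\rho_l$ that vanish at zero, and write $H_l=\Phi_l-a_lR_l$. Starting from $a_0=b_0=0$, consider the recursion

$$a_l=a_{l-1}+\delta_lu_l^K,\qquad b_l=(1-u_l)^{2\delta_l}\bigl(b_{l-1}+H_{l-1}(u_l)\bigr)-H_l(u_l).$$

Unfolding it gives

$$b_N+H_N(1)=\sum_{l=0}^N\bigl(H_l(u_{l+1})-H_l(u_l)\bigr)\prod_{i=l+1}^N(1-u_i)^{2\delta_i}=W.$$

The pair $(a_l,b_l)$ is an affine function of $(a_{l-1},b_{l-1})$ whose coefficients are polynomials in $u_l$ of degree $O(K)$. Hence the vector of all $O(m^2)$ monomials $a_l^ib_l^j$ with $i+j\le m$ is obtained from its predecessor by a matrix $M_l(u_l)$ computable in polynomial time. Since $W^m$ is a known linear combination of the final monomials, it is sequential.

*The function $Z$.* For $a<b$, the value $\omega^+(a,b)$ is $1-(a+b)/2$ in version (a), and

$$\frac14\int_b^1(t-a)^2(1-t)\,dt+\frac{(1-b)^4}{48}$$

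in version (b). In both cases it has the form $\sum_{i=0}^2a^iP_i(b)$ for fixed polynomials $P_i$.

Scan the ranks in increasing order. Rank $l$ is skipped, opens a pair of some type $i$ with weight $u_l^i$, or closes an open pair of type $i$ with weight $P_i(u_l)$. Let $Z_l(c,o)$ be the total weight after rank $l$ with $c$ closed pairs and $o=(o_0,o_1,o_2)$ open pairs of the three types. Writing $1_i$ for a unit vector,

$$Z_l(c,o)=Z_{l-1}(c,o)+\sum_iu_l^i\,Z_{l-1}(c,o-1_i)+\sum_i(o_i+1)P_i(u_l)\,Z_{l-1}(c-1,o+1_i).$$

Initially $Z_0(0,0)=1$ and all other entries are zero. Entries with an index outside $\{0,\dots,N\}$ are always zero. There are at most $(N+1)^4$ entries, and $Z=Z_N(2d,0)$. Thus $Z$ is sequential. □
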